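# TRACKING THE MINIMUM IN CONTINUOUS Q-LEARNING: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

Borkar suggested replacing the exact minimization in Baker's Q-learning algorithm by a minimization scheme run on a faster timescale. We determine when projected gradient descent can serve this purpose, for smooth problems, smooth drifting exploration, and a specified class of kernels and step sizes. Let $\beta$ be the discount factor, and let the sampling density at each state–action pair vary over time by a factor of at most $\kappa$. If $\beta\kappa\le1$, the iterates converge almost surely with no separation of timescales, and the limit is optimal when the problem is convex in the action. If $\beta\kappa>1$, there is a problem with linear cost and uncontrolled transitions on which every faster timescale fails: from a suitable initial condition, with small enough initial steps, the iterates oscillate forever with probability close to one.

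## 1. INTRODUCTION

Q-learning estimates the optimal cost of each state–action pair from simulated transitions. Baker [2] carried it over to continuous spaces by spreading each correction with a kernel, and Borkar [10] studied the resulting nonlinear iteration by the ODE method. A notable feature of [10] is the freedom left to exploration. The control that generates the data need only be *fair*, meaning roughly that its sampling density stays between two positive constants. This density may drift as fast as the estimates do. Each step, however, requires the global minimum of the current estimate over a continuum of actions. The second concluding remark of [10] proposes handing this task to a concurrent minimization algorithm on a faster timescale, in the sense of [9].

We examine the proposal for projected gradient descent, which we call the *tracker*. A local method cannot be expected to solve nonconvex problems, so the real question concerns problems in which the Q-function of every policy is convex in the action. Under the smoothness and step-size assumptions of Sections 2 and 3, the answer depends on the factor $\kappa$ by which the sampling density at a fixed state–action pair varies in time.

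- If $\beta\kappa\le1$, the algorithm converges almost surely whether the tracker is faster than, comparable to, or slower than the Q-iteration (Theorem 5.1). This includes stationary exploration.
- If $\beta\kappa>1$, a faster tracker can fail even when the cost is $k(x,u)=u$ and actions have no effect on the state (Theorem 6.1). The failure has probability close to one from a specified initial condition, if the initial steps are small. The exploration is open loop and periodic after a transient.

For $\beta=0.99$, a variation of two percent is thus enough. The mechanism is a moving edge in the exploration density. It creates a spurious local minimum in the estimate, and this minimum carries the tracker uphill. The same problem is solved by exact minimization, and also by a tracker on a *slower* timescale (Proposition 5.1).

Later work on kernel Q-learning includes Barty et al. [3], Carden [11], and Wang [19]. Gradient steps in the action are the basis of deterministic policy gradient methods [18]. For finitely many actions, minimization on a faster timescale was studied by Bhatnagar and Babu [7] and by Bhatnagar, Borkar, and Guin [8]; there the fast iteration finds a nearly global minimizer. For finite problems, Liu, Li, and Wei [17] allow any constant policy step when the critic performs exact synchronous updates. Li et al. [16] and Hamza and Chen [13] analyze sampled schemes under a fixed behavior policy.

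The closest negative results are those of Williams and Baird [20], who showed that policy iteration can cycle when evaluations and improvements are interleaved adversarially; see Bertsekas and Yu [5] for a remedy. Y. Chen [12] obtains cycles for Monte Carlo optimistic policy iteration with fixed nonuniform sampling. These examples concern finite problems and greedy improvement. In ours, the tracker may take arbitrarily many steps per unit of critic time. To our knowledge, neither this failure nor the threshold $\beta\kappa=1$ has been noted before. Our convergence proof develops the classical observation, used in [17,20], that policy improvement preserves a one-sided Bellman inequality.

Section 2 sets up the algorithm, and Section 3 describes the exploration and averages out the noise. Section 4 reduces the iteration to a perturbed Euler scheme. Section 5 proves convergence and Section 6 constructs the example. The boundedness of the iterates, used from Section 4 onward, is proved in Section 7. Section 8 discusses the scope of the results.

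## 2. THE LEARNING ALGORITHM

Let $S$ and $U$ be compact convex subsets of Euclidean spaces, with nonempty interiors. Put $K=S\times U$ and $d=\dim K$, and write $\|\cdot\|_j$ for the $C^j$ norm. Throughout, the running cost $k$ is smooth on $K$, the transition density $p(w,y)$ is smooth and strictly positive on $K\times S$, and $\beta\in(0,1)$. We set
$$(Pv)(w)=\int_S p(w,y)v(y)\,dy,$$
so that $\|Pv\|_3\le C\|v\|_0$. The ergodicity hypotheses of [10] then hold.

For a Borel policy $\pi:S\to U$, the functions $Q^\pi$ and $V^\pi$ are determined by $Q^\pi=k+\beta PV^\pi$ and $V^\pi(x)=Q^\pi(x,\pi(x))$. The optimal ones satisfy $Q^*=k+\beta PV^*$ and $V^*(x)=\min_uQ^*(x,u)$. We call $\pi$ *critical* if
$$\langle\nabla_uQ^\pi(x,\pi(x)),\,u-\pi(x)\rangle\ge0\quad\text{for all }(x,u)\in K.$$
We call the problem *convex* if $Q^\pi(x,\cdot)$ is convex for all $\pi$ and $x$. This holds, for instance, if $k$ is convex and $p$ is affine in $u$. In a convex problem every critical policy is optimal.

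Let $W_n=(X_n,Z_n)$ be the observed state–action pairs. Starting at an index $n_0\ge1$ from a smooth $Q^{n_0}$ and a Borel policy $\pi_{n_0}$, we iterate
$$Q^{n+1}=Q^n+a(n)\,g_{e(n)}(\cdot,W_n)\,\big[k(W_n)+\beta V_n(X_{n+1})-Q^n(W_n)\big],\tag{1}$$
$$\pi_{n+1}(x)=\Pi_U\big[\pi_n(x)-c(n)\,\chi(\nabla_uQ^n(x,\pi_n(x)))\big],\qquad V_n(x)=Q^n(x,\pi_n(x)).\tag{2}$$
Here $\Pi_U$ is the projection onto $U$, and $\chi(\xi)=\xi/\max(1,|\xi|)$ clips the gradient. The *exact algorithm*, which is that of [10], uses $V_n(x)=\min_uQ^n(x,u)$ instead. Sections 3, 4, and 7 apply to both.

For the kernel, fix a smooth probability density $\psi$ with compact support in the interior of $K$, and let
$$g_\epsilon(w,w')=\epsilon^{-d}\,\psi\big(w+(w'-w)/\epsilon\big),\qquad0<\epsilon\le1.$$
The associated integral operator is $G_\epsilon f(w)=\int f((1-\epsilon)w+\epsilon y)\psi(y)\,dy$. Differentiating these formulas gives the only properties we need:
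$$\|G_\epsilon f-f\|_j\le C\epsilon\|f\|_{j+1}\quad(j\le2),\qquad\|G_\epsilon f\|_3\le C\epsilon^{-1}\|f\|_2,\tag{3}$$
$$\|g_\epsilon(\cdot,w')\|_j+\epsilon\|\partial_\epsilon g_\epsilon(\cdot,w')\|_j\le C_j\,\epsilon^{-d-j}\quad(j\ge0).\tag{4}$$

The step sizes are positive and deterministic, $a(n)$ is nonincreasing, and
$$\sum a(n)=\infty,\qquad na(n)\to0,\qquad\sum c(n)=\infty,\qquad\sum c(n)^2<\infty.$$
The bandwidth is $e(n)=n^{-\gamma}$ with $0<\gamma\le1/(40d+60)$. No relation between $a(n)$ and $c(n)$ is imposed. A faster timescale for the tracker means $a(n)=o(c(n))$.

In [10] the parameter of the kernel family must move more slowly than the Q-iteration. This condition depends on how the family is indexed. If ours is indexed by $1/\log(1/\epsilon)$, the parameter decreases at relative rate asymptotic to $1/(n\log n)$, so the condition holds for $a(n)\sim1/(n\sqrt{\log n})$, for example. We do not use the convergence theorem of [10].

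## 3. THE CONTROL PROCESS

Let $\mathcal F_n$ be the history up to and including $X_n$. Given $\mathcal F_n$, the action $Z_n$ has density $\eta_n(X_n,\cdot)$, where $\eta_n$ is an $\mathcal F_n$-measurable function on $K$. We always assume that the control is *regular*, meaning that for a deterministic $C_0$,
$$\eta_n\ge1/C_0,\qquad\|\eta_n\|_3\le C_0,\qquad\|\eta_{n+1}-\eta_n\|_0\le C_0\,a(n).$$
In Sections 3, 4, and 7, constants $C$ are deterministic, depend on the control only through $C_0$, and do not depend on $n_0$ or the initial condition.

The kernels $P_n(x,y)=\int p(x,u,y)\eta_n(x,u)\,du$ satisfy Doeblin's condition uniformly. Let $\varphi_n$ be the invariant density of $P_n$, and define the *sampling density*
$$b_n(x,u)=\varphi_n(x)\,\eta_n(x,u).$$
There are constants $b_*$ and $b^*$ such that
$$0<b_*\le b_n\le b^*,\qquad\|b_n\|_3\le C,\qquad\|b_{n+1}-b_n\|_0\le C\|\eta_{n+1}-\eta_n\|_0.$$

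We say that the control has *swing at most* $\kappa$ if there is a continuous $\ell>0$ on $K$ with
$$\ell\le b_n\le\kappa\ell\quad\text{for all }n.$$
A stationary control has swing 1, however uneven its sampling density is.

A finer quantity enters the proofs. Fix $N\ge n_0$ with $a(N)b^*\le1$, and let
$$h_N=1/b_N,\qquad h_{n+1}=(1-a(n)b_n)h_n+a(n),\qquad\Lambda=\limsup_n\|b_nh_n\|_0.$$
One may think of $h_n(w)$ as the mean age of the data in the estimate at $w$. Since $h_{n+1}$ is a convex combination of $h_n$ and $1/b_n$, we have $1/b^*\le h_n\le1/b_*$.

**LEMMA 3.1:** *If the swing is at most $\kappa$, then $\Lambda\le\kappa$, with strict inequality when $\kappa>1$. If $\|\eta_{n+1}-\eta_n\|_0=o(a(n))$, then $\Lambda=1$.*

PROOF: By induction $\ell h_n\le1$, so $\Lambda\le\kappa$. Let $\kappa>1$, and put $\kappa'=(1+\kappa)/2$ and $\kappa''=(3+\kappa)/4$. Where $b_n\le\kappa'\ell$, we have $b_nh_n\le\kappa'$.

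Suppose instead that $b_n(w)>\kappa'\ell(w)$. By regularity, $b_m(w)\ge\kappa''\ell(w)$ whenever $m\le n$ and $\sum_{i=m}^{n-1}a(i)\le\tau$, for a $\tau>0$ independent of $n$ and $w$. At these indices,
$$\ell h_{m+1}-1/\kappa''\le(1-a(m)b_m)(\ell h_m-1/\kappa'').$$
For large $n$ it follows that $\ell h_n\le1/\kappa''+(1-1/\kappa'')e^{-b_*\tau/2}<1$ at $w$. Hence $\Lambda<\kappa$.

The last claim follows from the identity
$$1-b_{n+1}h_{n+1}=(1-a(n)b_n)(1-b_nh_n)-(b_{n+1}-b_n)h_{n+1}.\qquad■$$

Next put
$$D_n=k+\beta PV_n-Q^n,\qquad R_n=1+\max_{n_0\le m\le n}\|Q^m\|_2,$$
and define the noise $\xi_n$ by
$$Q^{n+1}=Q^n+a(n)\,G_{e(n)}(b_nD_n)+a(n)\,\xi_n.\tag{5}$$
As in [10], we estimate it in a Sobolev space. We take $H=H^{d+3}(K)$, which embeds in $C^3(K)$ [1]. The Poisson equation argument below is standard [4].

**LEMMA 3.2:** *There is a random variable $\Xi$ with $E\Xi\le C$ such that*
$$\Big\|\sum_{i=m}^na(i)\xi_i\Big\|_3\le\Xi\,R_n\,m^{-1/3},\qquad n_0\le m\le n.$$

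PROOF: By (4), $\|g_{e(n)}(\cdot,w')\|_H\le Cn^{1/20}$. Hence $\|Q^{n+1}-Q^n\|_H\le CR_nn^{-19/20}$, and the same bound holds for $R_{n+1}-R_n$. Since $|\pi_{n+1}-\pi_n|\le c(n)$, we also get
$$\|D_{n+1}/R_{n+1}-D_n/R_n\|_0\le C(n^{-19/20}+c(n)).$$
Define $F_n:S\to H$ by
$$F_n(x)=\frac{n^{1/3}a(n)}{R_n}\int_Ug_{e(n)}(\cdot,(x,u))\,D_n(x,u)\,\eta_n(x,u)\,du,$$
and write $|F|=\sup_x\|F(x)\|_H$. Then $|F_n|\le Cn^{-3/5}$. Varying the factors one at a time gives
$$|F_{n+1}-F_n|\le Cn^{-3/5}\big(n^{-19/20}+c(n)\big)+Cn^{2/5}\big(a(n)-a(n+1)\big).$$
The right side is summable, by the Cauchy–Schwarz inequality and summation by parts.

Let $\hat F_n=\sum_{j\ge0}(P_n^jF_n-\int F_n\varphi_n)$, so that $\hat F_n-P_n\hat F_n=F_n-\int F_n\varphi_n$. Doeblin's condition gives
$$|\hat F_n|\le C|F_n|,\qquad|\hat F_{n+1}-\hat F_n|\le C|F_{n+1}-F_n|+Ca(n)|F_n|.$$
Now
$$\begin{aligned}\frac{n^{1/3}a(n)\xi_n}{R_n}={}&\Big[\frac{n^{1/3}(Q^{n+1}-Q^n)}{R_n}-F_n(X_n)\Big]+\big[\hat F_n(X_{n+1})-P_n\hat F_n(X_n)\big]\\&+\big[\hat F_n(X_n)-\hat F_{n+1}(X_{n+1})\big]+(\hat F_{n+1}-\hat F_n)(X_{n+1}).\end{aligned}$$
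The first two terms are $H$-valued martingale differences of norm at most $Cn^{-3/5}$. The third telescopes, and the fourth has a deterministic summable bound. By Doob's inequality, the supremum of the $H$-norms of the partial sums has expectation at most $C$.

On $[m,n]$, the weights $R_ii^{-1/3}$ have supremum and total variation at most $2R_nm^{-1/3}$. Summation by parts completes the proof. ■

The same decomposition shows that $\sum a(n)\big(f(W_n)-\int fb_n\big)$ converges a.s. for each $f\in C(K)$. By the Arzelà–Ascoli theorem, the limiting occupation measures of [10] then have densities that are uniform limits of the $b_n$. Thus regular controls are fair in the sense of [10].

## 4. AN ASSOCIATED ODE

Lemma 7.1 will show that $R_\infty=\sup_nR_n$ is finite. Granting it, we can absorb the noise.

**LEMMA 4.1:** *Almost surely there are functions $q^n$ and a number $\Theta<\infty$ with the following properties. Put $v_n(x)=q^n(x,\pi_n(x))$, or $v_n(x)=\min_uq^n(x,u)$ for the exact algorithm, and $r_n=k+\beta Pv_n-q^n$. Then*
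$$q^{n+1}=q^n+a(n)b_nr_n+a(n)\varepsilon_n,\tag{6}$$
$$\|\varepsilon_n\|_1\le\Theta n^{-\gamma},\qquad\|q^n-Q^n\|_2\le\Theta n^{-1/3},\qquad\|q^n\|_2\le\Theta.$$
*Given $A,\iota>0$, there is a constant $\Theta_0$ such that $\Theta\le\Theta_0$ with probability at least $1-\iota$, whenever $\|Q^{n_0}\|_3\le A$ and $n_0$ is large enough.*

PROOF: By Lemmas 3.2 and 7.1, the series $\sum_{i\ge n}a(i)\xi_i$ converges in $C^3$, with norm at most $\Xi R_\infty n^{-1/3}$. Add it to $Q^n$ to obtain $q^n$. By (5), equation (6) holds with
$$\varepsilon_n=(G_{e(n)}-I)(b_nD_n)+b_n(D_n-r_n).$$
By (3), we may take $\Theta=C(1+\Xi)R_\infty$. The last claim follows from Markov's inequality for $\Xi$ and the second part of Lemma 7.1. ■

The $q^n$ are not adapted, but the arguments of Sections 5 and 6 are pathwise.

Equation (6) is a perturbed Euler scheme for $\dot q_t=b_tr_t$, whose residual obeys
$$\dot r_t=-b_tr_t+\beta P\dot v_t.$$
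This suggests where the threshold comes from. If the values $v_t$ rise at rate $s$, the residual at an action sampled at rate $b$ settles at $\beta s/b$. If that sampling rate is now multiplied by $\kappa$, the estimate there rises for a moment at rate $\kappa\beta s$. A tracker that always sits where the sampling rate has just increased can therefore keep the values rising when $\kappa\beta>1$. The next two sections make both sides of this precise.

## 5. CONVERGENCE OF THE ALGORITHM

In this section constants may depend on the sample path. Write $\Delta_n(x)=\pi_{n+1}(x)-\pi_n(x)$ and $\nabla_n(x)=\nabla_uQ^n(x,\pi_n(x))$. Since $\nabla_n$ is bounded, (2) is a projected gradient step of size between $c(n)/C$ and $c(n)$. The variational inequality for the projection gives
$$\langle\nabla_n,\Delta_n\rangle\le-\frac{|\Delta_n|^2}{c(n)},\qquad\max_{u\in U}\langle\nabla_n,\pi_n-u\rangle\le C\,\frac{|\Delta_n|}{c(n)}.\tag{7}$$

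**LEMMA 5.1:** *If $\beta\Lambda<1$, then for every $x$ the sequence $v_n(x)$ converges and $\sum_n|\Delta_n(x)|^2/c(n)<\infty$.*

PROOF: By (7), Lemma 4.1, and Taylor's formula, for large $n$,
$$\begin{aligned}q^n(x,\pi_{n+1}(x))-q^n(x,\pi_n(x))&\le-\frac{|\Delta_n|^2}{c(n)}+Cn^{-1/3}|\Delta_n|+C|\Delta_n|^2\\&\le-\frac{|\Delta_n|^2}{2c(n)}+Cc(n)n^{-2/3}.\end{aligned}$$
Let $\delta_n=a(n)n^{-\gamma}+c(n)n^{-2/3}$, which is summable. Choose $\Lambda'>\Lambda$ with $\beta\Lambda'<1$, and put $s_n=\|r_n^+/h_n\|_0$. For large $n$ we have $b_nr_n\le\Lambda's_n$, so (6) gives
$$v_{n+1}(x)-v_n(x)\le a(n)\Lambda's_n-\frac{|\Delta_n(x)|^2}{2c(n)}+C\delta_n.\tag{8}$$
Consequently,
$$\begin{aligned}r_{n+1}&=(1-a(n)b_n)r_n+\beta P(v_{n+1}-v_n)-a(n)\varepsilon_n\\&\le s_n\big[h_{n+1}-a(n)(1-\beta\Lambda')\big]+C\delta_n.\end{aligned}$$
Dividing by $h_{n+1}$, we obtain
$$s_{n+1}\le\big(1-b_*(1-\beta\Lambda')a(n)\big)s_n+C\delta_n.$$
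Hence $\sum a(n)s_n<\infty$. Since $v_n$ is bounded, both claims follow from (8). ■

**THEOREM 5.1:** *Under the assumptions of Sections 2 and 3, suppose that $\beta\Lambda<1$ a.s. This is the case if the swing is at most $1/\beta$, or if $\|\eta_{n+1}-\eta_n\|_0=o(a(n))$. Then, from any initial condition, $Q^n$ converges a.s. in $C^1(K)$ to $Q^\pi$ for a possibly random critical policy $\pi$. If the problem is convex, the limit is $Q^*$, and $Q^*(x,\pi_n(x))\to V^*(x)$ for every $x$.*

PROOF: The two sufficient conditions come from Lemma 3.1. Let $v=\lim v_n$ and $q=k+\beta Pv$. Dominated convergence gives $\|Pv_n-Pv\|_0\to0$. By (6),
$$\|q^{n+1}-q\|_0\le(1-b_*a(n))\|q^n-q\|_0+o(a(n)).$$
Thus $q^n\to q$ uniformly. The $C^2$ bound upgrades this to convergence in $C^1$, and $Q^n$ has the same limit.

Fix $x$. Since $\sum c(n)=\infty$, Lemma 5.1 provides a subsequence along which $|\Delta_n(x)|/c(n)\to0$ and $\pi_n(x)$ tends to some $z\in U$. By (7),
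$$q(x,z)=v(x),\qquad\langle\nabla_uq(x,z),u-z\rangle\ge0\quad\text{for all }u\in U.$$
The pairs $(x,z)$ with these two properties form a Borel set with nonempty compact sections. Such a set has a Borel selector $\pi$ [14, Theorem 18.18]. Then $q=Q^\pi$ and $\pi$ is critical. In the convex case $v(x)=\min_uq(x,u)$, so $q=Q^*$ and $v=V^*$. ■

For comparison with the next section, we record two cases in which the swing does not matter. The first is the conclusion of [10], here for our schedule. The second follows the usual actor–critic and gradient dominance arguments [6,15].

**PROPOSITION 5.1:** *Under any regular control, $Q^n\to Q^*$ uniformly a.s. in each of the following cases:*

*(i) the exact algorithm is used;*

*(ii) the problem is convex and $c(n)=o(a(n))$.*

PROOF: In case (i), equation (6) gives
$$\|q^{n+1}-Q^*\|_0\le\big(1-b_*(1-\beta)a(n)\big)\|q^n-Q^*\|_0+o(a(n)).$$

In case (ii), the same inequality holds with $Q^{\pi_n}$ in place of $Q^*$ on both sides. Also $\|Q^{\pi_{n+1}}-Q^{\pi_n}\|_0\le Cc(n)=o(a(n))$. Hence $Q^n-Q^{\pi_n}\to0$ uniformly, and in $C^1$ by the $C^2$ bounds. By (7), uniformly in $x$,
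$$A_n(x):=Q^{\pi_n}(x,\pi_{n+1}(x))-V^{\pi_n}(x)\le-|\Delta_n|^2/c(n)+o(c(n)).$$
By (7) and convexity,
$$B_n(x):=V^{\pi_n}(x)-\min_uQ^{\pi_n}(x,u)\le C|\Delta_n|/c(n)+o(1).$$
Let $P_\pi$ be the transition operator under $\pi$, and let $\pi^*$ be optimal. Then
$$V^{\pi_{n+1}}-V^{\pi_n}=\sum_{j\ge0}(\beta P_{\pi_{n+1}})^jA_n,\qquad0\le V^{\pi_n}-V^*\le\sum_{j\ge0}(\beta P_{\pi^*})^jB_n.$$
Put $J_n=\int(V^{\pi_n}-V^*)\,dx$. Since $p$ is bounded, $J_n\le C\int B_n\,dx$. The Cauchy–Schwarz inequality now yields
$$J_{n+1}\le J_n-c(n)\big(J_n^2/C-o(1)\big).$$
Thus $J_n\to0$, and $\|Q^{\pi_n}-Q^*\|_0\le CJ_n\to0$. ■

## 6. AN OSCILLATING EXAMPLE

Fix $\beta\in(0,1)$, $\kappa>1/\beta$, and $\lambda>0$, and suppose that $c(n)\ge\lambda a(n)$ for all large $n$. Since $\kappa>1/\beta$ is equivalent to $1/(\kappa-1)<\beta/(1-\beta)$, we can choose $\Gamma$ and $0<\mu\le\min(1/4,1-\beta)$ with
$$\max\Big\{\frac1{\kappa-1},\ \frac9{10}\cdot\frac\beta{1-\beta}\Big\}<\Gamma<\frac\beta{1-\beta+\mu}.\tag{9}$$
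Three further parameters are chosen in this order: $L$ large, $\omega$ small, and $n_0$ large. Unless stated otherwise, constants in this section, including those in $O(\cdot)$, depend only on $\beta,\kappa,\lambda,\Gamma,\mu$.

*The problem.* Let $S=U=[0,1]$ and
$$k(x,u)=u,\qquad p(x,u,y)=1+(1-2L^{-2})\,\sigma(x)\sigma(y).$$
Here $\sigma:S\to[-1,1]$ is smooth and odd about $1/2$. It equals $1$ on $S_1=[0,\frac12-\omega]$ and $-1$ on $S_2=[\frac12+\omega,1]$. We call $S_1$ and $S_2$ the two *halves*. The problem is convex, $Q^*(x,u)=u$, and the uniform law on $S$ is invariant under every control.

*The control.* Let $s=1/(20L)$. Divide $[0,\infty)$ into blocks of length $4L$, and measure *local time* from the start of a block. In each block one half is the *climber* and the other is the *starter*, and the roles alternate. Define continuous functions $z_1,z_2$, with $z_i(0)=0$, as follows.

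- For the climber, $\dot z_i=s$ throughout the block.
- For the starter, $z_i$ goes linearly to $0$ during local time $[0,L]$ and stays there during $[L,3L]$. At local time $t\in[3L,4L]$ it satisfies $\dot z_i=se^{\mu(t-4L)}$.

Thus $0\le z_i\le\frac15+s/\mu\le\frac14$, and each climb ends at a height of at least $\frac15$.

Let $\Phi:\mathbb R\to[1,\kappa]$ be smooth and 1-periodic, equal to $\kappa$ on $[-\frac13,-\omega]$, nonincreasing on $[-\omega,0]$, and equal to $1$ on $[0,\frac13]$. Put $\ell=1/\int_0^1\Phi\le1$ and $t_n=\ell\sum_{m=n_0}^{n-1}a(m)$, and define
$$\eta_n(x,u)=\ell\,\Phi\Big(u-\frac{1+\sigma(x)}2z_1(t_n)-\frac{1-\sigma(x)}2z_2(t_n)\Big).$$
This control is regular, with $C_0$ independent of $n_0$. It has $b_n=\eta_n$ and swing at most $\kappa$.

Start from $Q^{n_0}=Q^*-1$ and the optimal policy $\pi_{n_0}\equiv0$. Given $\iota>0$, we work on the event $\{\Theta\le\Theta_0\}$ of Lemma 4.1. We take $n_0$ so large that $\lambda a(n)\le c(n)\le\omega$ and $a(n)\le\omega$ for $n\ge n_0$.

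The function $\beta Pv_n$ takes a single value on $S_i\times U$. Call it $f_i(t)$ for $t\in[t_n,t_{n+1})$. If $\bar v_i(t)$ denotes the mean of $v_n$ over $S_i$, and $j$ is the other half, then
$$f_i=\beta(1-L^{-2})\bar v_i+\beta L^{-2}\bar v_j+O(\omega\|v_n\|_0).\tag{10}$$
Let $y_i(t,u)$ solve
$$\partial_ty_i=\Phi(u-z_i(t))\,\big(f_i(t)-y_i\big),\qquad y_i(0,u)=-1.\tag{11}$$

**LEMMA 6.1:** *For large $n_0$, the functions $|v_n|$, $|f_i|$, and $|y_i|$ are at most $2/(1-\beta)$. Moreover, for all $n$ and $x\in S_i$, both $q^n(x,\cdot)$ and $Q^n(x,\cdot)$ are within $\omega$ of $u\mapsto u+y_i(t_n,u)$ in $C^1(U)$.*

PROOF: By (6),
$$\|q^{n+1}\|_0\le\max\Big\{\|q^n\|_0,\ \frac{1+\Theta_0n^{-\gamma}/b_*}{1-\beta}\Big\},$$
which gives the bounds. In the rest of this proof, constants may depend on $L$, $\omega$, $\Theta_0$, and the step-size sequences, but not on $n_0$.

An Euler step for (11) over $[t_n,t_{n+1}]$ has error $O(a(n)^2)$ in $C^1(U)$. Therefore $E_n(u)=q^n(x,u)-u-y_i(t_n,u)$ satisfies
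$$E_{n+1}=(1-a(n)b_n)E_n+O(a(n)n^{-\gamma}),\qquad E_{n_0}=O(n_0^{-1/3}),$$
in $C^1(U)$. This gives $\sup_n\|E_n\|_0=O(n_0^{-\gamma})$. Differentiating the recursion in $u$ then gives the same bound for $\partial_uE_n$. ■

Put $\bar y_i(t)=y_i(t,\frac13)$ and $\theta_i=\partial_uy_i$. Then
$$\dot{\bar y}_i=f_i-\bar y_i,\qquad\partial_t\theta_i=-\Phi(u-z_i)\,\theta_i+\Phi'(u-z_i)(f_i-y_i),\qquad\theta_i(0,\cdot)=0.\tag{12}$$
A half is *engaged* from local time $2L$ of a block in which it is the starter until the end of the next block. It is *ascending* from local time $3L$ of that block until the end of the next. The first climber is engaged and ascending throughout the first block.

**LEMMA 6.2:** *(i) $|\theta_i(t,u)|\le CLe^{\mu L}$ for $u\in[0,\frac13]$, and $\theta_i(t,u)=0$ for $u\in[\frac14,\frac13]$.*

*(ii) Let $u\in[z_i(t),\frac13]$. If half $i$ is engaged at $t$, then*
$$|\theta_i(t,u)|\le CLe^{-L/4},\qquad|y_i(t,u)-\bar y_i(t)|\le Ce^{-L}.$$
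*The first bound also holds for the starter from local time $3L/2$ on.*

*(iii) For $x\in S_i$, we always have $\pi_n(x)\le\frac13$. For the starter, $\pi_n(x)=0$ during local time $[7L/4,3L]$. Whenever half $i$ is engaged at $t_n$, we have $\pi_n(x)\le z_i(t_n)+\omega$.*

PROOF: (i) By (12),
$$|\theta_i(t,u)|\le C\int_0^te^{-(t-\tau)}\,|\Phi'(u-z_i(\tau))|\,d\tau.$$
On each interval $[mL,(m+1)L]$, either $z_i\equiv0$ and the integrand vanishes, or $z_i$ is monotone with $|\dot z_i|\ge se^{-\mu L}$. In the latter case the integral of $|\Phi'|$ over the interval is at most $(\kappa-1)e^{\mu L}/s$. Summing a geometric series gives the bound. For $u\in[\frac14,\frac13]$ the integrand always vanishes.

(ii) Since local time $L$ of the block in which half $i$ was last the starter, we have had $z_i\le u$, so $\Phi=1$ and $\Phi'=0$. Both quantities have been decaying at unit exponential rate since then. Now use (i), $\mu\le\frac14$, and the bound on $y_i$. For the first climber, both quantities vanish.

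(iii) In the regions where (i) and (ii) make $\theta_i$ zero or small, Lemma 6.1 gives $\partial_uQ^n\ge\frac12$. There the tracker moves left by at least $\lambda(t_{n+1}-t_n)/2$, or moves to $0$. No step is longer than $\omega$, so it cannot cross $[\frac14,\frac13]$. For large $L$, it reaches $0$ during local time $[3L/2,7L/4]$ and stays there until $3L$. During an ascent $z_i$ is nondecreasing, and the tracker can move right only from a point below $z_i(t_n)$. ■

The next lemma produces a negative slope just behind $z_i$.

**LEMMA 6.3:** *Suppose that half $i$ is ascending at $t_n$, and that*
$$\dot{\bar y}_i\ge\Gamma\dot z_i+L^{-4}\tag{13}$$
*has held a.e. during the current ascent up to $t_n$. Put $\nu=\min\{1,((\kappa-1)\Gamma-1)/2\}>0$. Then $\partial_uQ^n(x,u)\le-\nu$ for $x\in S_i$ and all $u\ge0$ in $[z_i(t_n)-3\omega,\ z_i(t_n)-\omega]$.*

PROOF: Let $\tau$ be the time in this ascent at which $z_i=u$. Then $t_n-\tau\le3\omega e^{\mu L}/s$, which tends to $0$ with $\omega$. By Lemma 6.2(ii) at time $\tau$, and since $|\partial_ty_i|\le C$, we have $|y_i(t,u)-\bar y_i(t)|\le L^{-4}$ on $[\tau,t_n]$. Hence $f_i-y_i(t,u)\ge\Gamma\dot z_i$ there.

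On this interval $\Phi'(u-z_i)\le0$, and
$$\int_\tau^{t_n}\Phi'(u-z_i)\,\dot z_i\,dt=-(\kappa-1).$$
By (12),
$$\theta_i(t_n,u)\le CLe^{-L/4}-e^{-\kappa(t_n-\tau)}(\kappa-1)\Gamma.$$
Lemma 6.1 gives $\partial_uQ^n\le1+\theta_i+\omega$, and the claim follows. ■

Conversely, (13) holds as long as the trackers have kept up. Consider the statement
$$|\pi_n(x)-z_i(t_n)|\le3\omega\quad\text{for all }x\in S_i\text{ and each half }i\text{ engaged at }t_n.\tag{H$_n$}$$

**LEMMA 6.4:** *If* (H$_m$) *holds for all $m\le n$, then (13) holds at a.e. $t<t_{n+1}$ at which half $i$ is ascending.*

PROOF: Let half $i$ be engaged at $t\in[t_m,t_{m+1})$, where $m\le n$. By (H$_m$) and Lemma 6.2(iii), $|\pi_m(x)-z_i(t)|\le4\omega$ on $S_i$. Lemmas 6.1 and 6.2 then give
$$\bar v_i=z_i+\bar y_i+O(e^{-L})+O(\omega Le^{\mu L})=z_i+\bar y_i+O(e^{-L}).\tag{14}$$
Put $\beta'=\beta(1-L^{-2})$ and $\alpha=1-\beta'\ge\mu$. By (10) and (12), while half $i$ is engaged,
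$$\dot{\bar y}_i=\beta'z_i-\alpha\bar y_i+\beta L^{-2}\bar v_j+O(e^{-L}).\tag{15}$$

We use an elementary estimate. Suppose that $\dot y=F-\alpha y+E$ on $[t',t]$, with $F$ Lipschitz and $|E|\le\bar E$. Solving the linear equation satisfied by $F-\alpha y$ gives
$$\dot y(t)\ge e^{-\alpha(t-t')}(F-\alpha y)(t')+\int_{t'}^te^{-\alpha(t-\tau)}\dot F(\tau)\,d\tau-2\bar E.\tag{16}$$

*The climber.* Take $F=\beta'z_i$ and $\bar E=CL^{-2}$, and let $t'$ be the start of the engagement. In the first block, $(F-\alpha\bar y_i)(0)=\alpha\ge\beta's/\alpha$, so
$$\dot{\bar y}_i\ge\beta's/\alpha-CL^{-2}.$$
In later blocks $t-t'\ge2L$. Also $\dot z_i\ge0$ on $[t',t]$, and $\dot z_i(\tau)\ge se^{-\mu(t-\tau)}$ on $[t-L,t]$. Hence
$$\dot{\bar y}_i\ge\frac{\beta's}{\alpha+\mu}-Ce^{-\alpha L}-CL^{-2}.$$
Since $s=1/(20L)$, in both cases (9) yields (13) for large $L$.

*The starter,* at local time $t\in[3L,4L]$. The other half $j$ is the climber, so it satisfies (13) and (14) in this block up to time $t$. Apply (16) to (15) with $t'=2L$, $\bar E=Ce^{-L}$, and
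$$F=\beta'z_i+\beta L^{-2}(z_j+\bar y_j).$$
Then $\dot F\ge\beta'\dot z_i+\beta L^{-2}s$, and so
$$\dot{\bar y}_i(t)\ge\frac{\beta'}{\alpha+\mu}\big(\dot z_i(t)-se^{-\mu L}\big)+\frac{\beta s}{2L^2}-Ce^{-\alpha L}.$$
The middle term is of order $L^{-3}$, while the negative terms are exponentially small. This gives (13). ■

**THEOREM 6.1:** *Let $\beta\kappa>1$ and $\lambda>0$. Consider the problem and the control above, whose swing is at most $\kappa$. Let the step sizes be as in Section 2, with $c(n)\ge\lambda a(n)$ for all large $n$. Start (1)–(2) from $Q^{n_0}=Q^*-1$ and $\pi_{n_0}\equiv0$. Then, with probability tending to one as $n_0\to\infty$, every $x\in S_1\cup S_2$ satisfies*
$$\liminf_n\pi_n(x)=0,\qquad\limsup_n\pi_n(x)\ge\tfrac16,$$
$$\limsup_nQ^n(x,\tfrac13)-\liminf_nQ^n(x,\tfrac13)\ge\frac\beta{6(1-\beta)}.$$

PROOF: We prove (H$_n$) by induction. It holds at $n_0$, and its upper bound on $\pi_n$ is Lemma 6.2(iii). Assume it up to $n$, and let half $i$ be engaged at $t_{n+1}$. We must show that $\pi_{n+1}(x)\ge z_i(t_{n+1})-3\omega$.

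If half $i$ is not ascending at $t_n$, then $z_i(t_{n+1})\le\omega$ and there is nothing to prove. Otherwise there are two cases.

- If $\pi_n(x)>z_i(t_n)-\omega$, then $\pi_{n+1}(x)\ge z_i(t_n)-2\omega\ge z_i(t_{n+1})-3\omega$.
- If $\pi_n(x)\le z_i(t_n)-\omega$, then Lemmas 6.4 and 6.3 apply. The tracker moves right by at least $\nu c(n)\ge\lambda\nu(t_{n+1}-t_n)$. This is at least $z_i(t_{n+1})-z_i(t_n)$ once $s\le\lambda\nu$.

The induction is complete. In every pair of blocks, the tracker therefore visits $0$ and rises to at least $\frac15-4\omega$. By (13), $\bar y_i$ increases by at least $4Ls\Gamma=\Gamma/5$ during each climb. The claims follow from (9) and Lemma 6.1. They hold on $\{\Theta\le\Theta_0\}$, which has probability at least $1-\iota$ for large $n_0$, and $\iota$ was arbitrary. ■

Theorems 5.1 and 6.1 together give the threshold.

**COROLLARY 6.1:** *Let $\kappa\ge1$, and let the step sizes of Section 2 satisfy $\liminf c(n)/a(n)>0$. The iteration (1)–(2) converges a.s. to $Q^*$ for all convex problems, all regular controls of swing at most $\kappa$, and all starting indices and initial conditions if and only if $\beta\kappa\le1$.*

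## 7. BOUNDEDNESS OF ITERATES

The following lemma uses only Sections 2 and 3.

**LEMMA 7.1:** *Almost surely, $R_\infty<\infty$. Moreover, given $A$ and $\Xi_0$, for all large $n_0$ we have $R_\infty\le C(1+A)$ on $\{\Xi\le\Xi_0\}$ whenever $\|Q^{n_0}\|_3\le A$.*

PROOF: Summing (5) and using (3) and Lemma 3.2 gives
$$\|Q^n\|_3\le\|Q^{n_0}\|_3+CR_n\sum_{i=1}^na(i)i^\gamma+\Xi R_n.$$
Applying (3) again, we get $\|(G_{e(n)}-I)(b_nD_n)\|_2\le\zeta_nR_n$, where
$$\zeta_n=Cn^{-\gamma}\Big(1+\|Q^{n_0}\|_3+\Xi+\sum_{i=1}^na(i)i^\gamma\Big).$$
Since $ia(i)\to0$, we have $\zeta_n\to0$.

Fix $N\ge n_0$ with $a(N)b^*\le1$. Put $\zeta=\sup_{n\ge N}\zeta_n+\Xi N^{-1/3}$ and $Y_n=Q^n-\sum_{i=N}^{n-1}a(i)\xi_i$. Then $\|Y_n-Q^n\|_2\le\zeta R_n$, and
$$Y_{n+1}=(1-a(n)b_n)Y_n+a(n)b_n(k+\beta PV_n)+a(n)E_n,\qquad\|E_n\|_2\le C\zeta R_n.$$
Since $\|V_n\|_0\le\|Y_n\|_0+\zeta R_n$ and $\beta<1$, it follows that
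$$\|Y_{n+1}\|_0\le\max\{\|Y_n\|_0,\ C(1+\zeta R_n)\}.$$
For a partial derivative $\partial$ of order $j\in\{1,2\}$, Leibniz's rule gives
$$\|\partial Y_{n+1}\|_0\le(1-b_*a(n))\|\partial Y_n\|_0+Ca(n)\big(1+\|Y_n\|_{j-1}+\zeta R_n\big).$$
As $R_n$ is nondecreasing, these inequalities, taken in the order $j=0,1,2$, show that $\|Y_n\|_2\le C(R_N+\zeta R_n)$ for $n\ge N$. Hence
$$R_n\le C(R_N+\zeta R_n),$$
with $C$ independent of $N$. Choosing $N$ so that $C\zeta\le\frac12$ gives $R_\infty\le2CR_N$. Under the additional hypotheses, $N=n_0$ is such a choice once $n_0$ is large. ■

## 8. CONCLUDING REMARKS

We have found how much the exploration may vary in time before a fast gradient tracker ceases to be a safe substitute for exact minimization. A few comments on the scope of the result follow.

1. The example does not contradict the two-timescale theorem of [9], which requires a unique globally attracting equilibrium for the fast iteration. It shows that convexity of the control problem does not supply this hypothesis, because drifting exploration can keep the *estimates* nonconvex forever.

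2. Theorem 6.1 uses little about (2). Its proof covers any adapted measurable tracker whose steps are at most $c(n)$ and which moves downhill by at least $\lambda a(n)\min(1,|\partial_uQ^n|)$, or else to the boundary.

3. We have assumed smooth data, a positive transition density, and $na(n)\to0$. The example requires a particular initial condition and small initial steps, and it does not assert failure from every start.

4. The exploration in the example is open loop, but it is designed against the tracker. We do not know whether the same oscillation can arise when the exploration is centered on the tracker's own policy.
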